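# ON SHARP SOLUTIONS OF DISCRETE MINIMAX PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, $C\subset X$ a closed convex set, $K\subset Y$ a closed convex cone and $F:X\to Y$ a continuously Fréchet differentiable map. Given differentiable functionals $f_1,f_2,\dots$, we study the problem

$$(P)\qquad\begin{cases}\text{minimize } \varphi(x)=\max\limits_{i\ge1}f_i(x),\\ \text{subject to } F(x)\in K,\ x\in C.\end{cases}$$

The maximum is required to be attained. A feasible point $\bar x$ is a *sharp solution* if $\varphi(x)\ge\varphi(\bar x)+c\|x-\bar x\|$ for some $c>0$ and all feasible $x$ near $\bar x$.

For finitely many functionals, Luu [11] carried the necessary condition of Dem'yanov and Malozemov [3] over to Banach spaces. At a regular local solution, with linearizing cone $L_M(\bar x)$ and active set $R(\bar x)$, it reads

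$$\inf_{d\in L_M(\bar x),\ \|d\|=1}\ \max_{i\in R(\bar x)}\langle f_i'(\bar x),d\rangle\ge0.\tag{1.1}$$

In $\mathbb R^n$, strict inequality in (1.1) is the standard first-order sufficient condition, and it yields a sharp solution (see [3], [5]). For an unconstrained problem in infinite dimensions, however, (1.1) is never strict, since finitely many linear functionals have a common null direction. We ask: *on which spaces can the inequality become strict if the family is allowed to be countable?* Both countability and attainment matter. Every norm is a maximum of linear functionals, and the norm of a separable space is a countable supremum of them.

For linear $f_i$ the question is whether $X$ has an equivalent norm with a countable boundary. By results of Fonf and Rodé, such a space has a separable dual and, if infinite-dimensional, contains $c_0$ (see [7]). Linear data therefore give no example on an infinite-dimensional reflexive space. For nonlinear infinite families, Zheng and Ng [17] characterize sharp minima, and Mordukhovich and Nghia [14] derive necessary optimality conditions. These results test a given problem. We know of no earlier study of the existence question for nonlinear data.

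We show that the answer depends on the common modulus of continuity of the derivatives $f_i'$. Section 2 states the standing assumptions and identifies sharpness with the strict form of (1.1). In Sections 3–5 we prove the following about unconstrained problems.

- With derivatives bounded and equicontinuous at $\bar x$, a sharp solution can occur if and only if $X^*$ is separable.
- If $X$ contains no copy of $c_0$, it can occur with uniformly equicontinuous derivatives if and only if $X$ is separable and superreflexive.
- If $X$ is separable, $p$-smoothable and contains $\ell_p$ ($1<p\le2$), it can occur with modulus $\omega$ if and only if $\omega(t)/t^{p-1}\to\infty$ as $t\downarrow0$. On $\ell_2$, every Hölder exponent below one is thus possible, and Lipschitz derivatives are not.
- If $X$ is a subspace of a 2-smoothable space with an unconditional finite-dimensional decomposition, it can occur with a common Lipschitz constant for the derivatives if and only if $X$ contains no copy of $\ell_2$. The analogue for $p<2$ is false.

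For the constrained problem in a Hilbert space, with a common Lipschitz constant for the derivatives, we also show that finitely many almost active indices give the strict inequality at every regular sharp solution.

## 2. Sharp solutions and the linearizing cone

We normalize $\bar x=0$ and $\varphi(0)=0$. The closed ball with centre $y$ and radius $r$ is $B(y,r)$, and $B_r=B(0,r)$. The sequence $(f_i)$ is called *admissible* if, on some open ball $U$ about $0$:

(A1) $\sup_i f_i(x)$ is attained for every $x\in U$;

(A2) the $f_i$ are of class $C^1$, their derivatives are uniformly bounded, and $\sup_i\|f_i'(x)-f_i'(0)\|\to0$ as $x\to0$.

In particular $\varphi$ is Lipschitz on $U$. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ which vanishes exactly at $0$. An admissible sequence is *$\omega$-admissible* if, for some $H$,

$$\|f_i'(x)-f_i'(y)\|\le H\omega(\|x-y\|)\qquad(x,y\in U,\ i\ge1).\tag{2.1}$$

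Put $a_i=f_i'(0)$, $R_\epsilon=\{i\mid f_i(0)\ge-\epsilon\}$ and

$$\sigma(d)=\lim_{\epsilon\downarrow0}\ \sup_{i\in R_\epsilon}\langle a_i,d\rangle .$$

This is a continuous sublinear function. For a finite family it is the maximum appearing in (1.1).

Let $M$ be the feasible set, $T_M$ its contingent cone at $0$, and

$$C_0=\mathbb R_+C,\qquad K_0=K-\mathbb R_+F(0),\qquad L_M=\{d\in C_0\mid F'(0)d\in K_0\}.$$

We write $L$ for the closure of $L_M$. The point $0\in M$ is *regular* if $F'(0)C_0-K_0=Y$. At a regular point one has (see [12], [18])

$$L\subset T_M,\qquad \operatorname{dist}(x,L)=o(\|x\|)\quad(x\in M,\ x\to0).\tag{2.2}$$

An unconstrained problem is regular, with $L=X$.

**PROPOSITION 2.1.** *Let $(f_i)$ be admissible and let $0$ be regular. The following are equivalent:*

(a) *$0$ is a sharp solution of (P);*

(b) *$\inf\{\sigma(d)\mid d\in L,\ \|d\|=1\}>0$;*

(c) *$\varphi(x)\ge c\|x\|$ for some $c>0$ and all $x\in L$ near $0$.*

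PROOF: By (A2), $f_i(x)=f_i(0)+\langle a_i,x\rangle+o(\|x\|)$ uniformly in $i$. Taking the supremum over $R_\epsilon$ and letting $\epsilon\downarrow0$ gives

$$\varphi(x)\ge\sigma(x)-o(\|x\|).\tag{2.3}$$

Fix $d$ and $\epsilon>0$. The $f_i$ have a common Lipschitz constant, so for small $t>0$ the maximum at $td$ is attained in $R_\epsilon$. Hence $\varphi(td)\le t\sup_{i\in R_\epsilon}\langle a_i,d\rangle+o(t)$. Together with (2.3) this shows $\varphi'(0;d)=\sigma(d)$.

Since $\varphi$ is Lipschitz, (a) gives $\sigma(d)\ge c\|d\|$ on $T_M$, and (b) follows from (2.2). By (2.3), (b) implies (c). Finally, (c) implies (a) by the distance estimate in (2.2) and the Lipschitz property of $\varphi$. ∎

We say that $X$ has *property $S$* if some admissible sequence on $X$ has $0$ as a sharp solution of the unconstrained problem. *Property $S(\omega)$* is defined in the same way with $\omega$-admissible sequences. Both properties are invariant under isomorphisms and pass to closed subspaces.

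The next lemma is an additive form of a device from the theory of countable boundaries (see [7], [8]).

**LEMMA 2.2.** *Let $(f_i)$ be admissible, $\epsilon>0$ and $\psi_\epsilon=\sup_i(f_i+\epsilon/i)$. Then $\psi_\epsilon$ is Lipschitz and $\varphi\le\psi_\epsilon\le\varphi+\epsilon$ on $U$. For each $z\in U$ there is $N$ such that, for all small $v$,*

$$\psi_\epsilon(z+v)-\psi_\epsilon(z)\le\max_{i\le N}\,[f_i(z+v)-f_i(z)].\tag{2.4}$$

PROOF: Only (2.4) needs an argument. Choose $j$ with $f_j(z)=\varphi(z)$ and put $N=2j$. Near $z$ we have $\varphi<f_j+\epsilon/(2j)$, and so $f_i+\epsilon/i<f_j+\epsilon/j$ for all $i>N$. Thus $\psi_\epsilon=\max_{i\le N}(f_i+\epsilon/i)$ near $z$, which gives (2.4). ∎

## 3. Derivatives equicontinuous at the solution

**THEOREM 3.1.** *A Banach space $X$ has property $S$ if and only if $X^*$ is separable.*

PROOF: Let $(f_i)$ be admissible, with $\varphi\ge c\|\cdot\|$ on $B_r\subset U$. Fix $u\in X^*$ with $\|u\|\le c/2$, and let $0<\epsilon<cr/2$. The function $\Phi=\psi_\epsilon-u$ satisfies $\Phi\ge\frac c2\|\cdot\|$ on $B_r$ and $\Phi(0)\le\epsilon$. Ekeland's principle gives $z\in B_r$ with $\Phi(z)\le\epsilon$ which minimizes $\Phi+\epsilon\|\cdot-z\|$ on $B_r$. Then $\|z\|\le2\epsilon/c<r$, and (2.4) yields

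$$\langle u,d\rangle\le\max_{i\le N}\langle f_i'(z),d\rangle+\epsilon\|d\|\qquad(d\in X).$$

The right-hand side is the support function of the weak* compact convex set $\operatorname{co}\{f_i'(z)\mid i\le N\}+\epsilon B_{X^*}$, so this set contains $u$. Letting $\epsilon\downarrow0$ and using (A2), we find that $u$ lies in the norm closure of $\operatorname{co}\{a_i\}$. Hence $X^*$ is separable.

Conversely, let $X^*$ be separable. We may assume that the norm is of class $C^1$ away from $0$ [4, Section II.3]. Denote its derivative by $J$. Let $\chi(x)=\tau(\|x\|)$, where $\tau$ is smooth, $0\le\tau\le1$, $\tau=1$ on $[0,\frac12]$ and $\tau=0$ on $[1,\infty)$. For $y\ne0$ and $0<\rho\le\|y\|/4$ define

$$e_y(x)=\|x\|-\langle J(y),x\rangle,\qquad w_y(x)=\chi\Big(\frac{x-y}{\rho}\Big)e_y(x),\qquad f_y=J(y)+w_y.\tag{3.1}$$

Since $e_y\ge0$, we have $f_y\le\|\cdot\|$, with equality at $0$ and on $B(y,\rho/2)$. Whatever radii $\rho=\rho(y)$ are chosen, countably many of the balls $B(y,\rho/2)$ cover $X\setminus\{0\}$, by the Lindelöf property. The corresponding functions $f_y$ have the attained maximum $\varphi=\|\cdot\|$.

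It remains to arrange (A2). We have $e_y(y)=0$ and $e_y'=J-J(y)$, so

$$\sup_X\|w_y'\|\le\big(1+\sup_X\|\chi'\|\big)\sup_{x\in B(y,\rho)}\|J(x)-J(y)\|.$$

Choose $\rho$ so small that this is at most $\min(1,\|y\|)$. On the support of $w_y$ we have $\|y\|\le2\|x\|$. Hence $\|f_y'(x)\|\le2$ and $\|f_y'(x)-f_y'(0)\|\le2\|x\|$ for all $x$. ∎

## 4. Derivatives with a prescribed modulus

Throughout, $1<p\le2$. A space is *$p$-smoothable* if it has an equivalent norm with modulus of smoothness of power type $p$. Such a space is reflexive, and the derivative of such a norm is $(p-1)$-Hölder outside every ball about $0$ [4, Chapter IV].

**THEOREM 4.1.** *If $X$ is separable and $p$-smoothable, and $\omega(t)/t^{p-1}\to\infty$ as $t\downarrow0$, then $X$ has property $S(\omega)$.*

PROOF: Use (3.1) with a norm of power type $p$. Then $\chi'$ is bounded and $(p-1)$-Hölder. Below, $c_y$ denotes constants which may depend on $y$ but not on $\rho$.

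On $B(y,2\rho)$ we have $|e_y|\le c_y\rho^p$ and $\|e_y'\|\le c_y\rho^{p-1}$, and $e_y'$ is $(p-1)$-Hölder with constant $c_y$. Let $t=\|x-x'\|\le\rho$. If one of $x,x'$ lies in $B(y,\rho)$, then both lie in $B(y,2\rho)$, and the product rule gives

$$\|w_y'(x)-w_y'(x')\|\le c_y\big(t^{p-1}+t\rho^{p-2}\big)\le 2c_yt^{p-1}.$$

If neither does, the left-hand side is zero. Also $\|w_y'\|\le c_y\rho^{p-1}$ everywhere. Consequently

$$\|f_y'(x)-f_y'(x')\|\le c_y\min(\|x-x'\|,\rho)^{p-1}\qquad(x,x'\in X).$$

Choose $\rho$ so small that $c_yt^{p-1}\le\omega(t)$ for $t\le\rho$. Then (2.1) holds with $H=1$. As in Theorem 3.1, countably many of the $f_y$ have the attained maximum $\|\cdot\|$. ∎

The obstructions rest on the following lemma. The use of variational principles to rule out smooth functions is classical (see [4, Chapter V]).

**LEMMA 4.2.** *Let $X$ be reflexive and $(f_i)$ be $\omega$-admissible. Let $D\subset U$ be nonempty and closed in $X$, let $\theta:D\to\mathbb R$ be bounded and continuous, and let $\delta>0$. Then there is $z\in D$ with*

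$$\varphi(z)-\theta(z)\le\inf_D(\varphi-\theta)+\delta\tag{4.1}$$

*and the following property. If $t>0$ is small enough, $\|v_n\|\le t$, $z+v_n\in D$ and $v_n\to0$ weakly, then*

$$\limsup_n\theta(z+v_n)-\theta(z)\le Ht\,\omega(t).\tag{4.2}$$

PROOF: Stegall's principle [16] applies to a bounded continuous function on a closed bounded subset of a reflexive space. It says that the minimum is attained after adding a suitable linear functional of arbitrarily small norm. Choose $u\in X^*$ with $|u|\le\delta/4$ on $D$ such that $\psi_{\delta/2}-\theta+u$ attains its minimum over $D$, say at $z$. Then (4.1) holds. By minimality, (2.4) and (2.1),

$$\theta(z+v)-\theta(z)\le\max_{i\le N}\langle f_i'(z)+u,v\rangle+H\|v\|\,\omega(\|v\|)$$

for all small $v$ with $z+v\in D$. The finite maximum tends to $0$ along a weakly null sequence, which proves (4.2). ∎

**THEOREM 4.3.** *Let $X=\ell_p$, or let $X$ be a Hilbert space and $p=2$. Suppose that $(f_i)$ is $\omega$-admissible with $\liminf_{t\downarrow0}\omega(t)/t^{p-1}<\infty$, and that $0$ is a regular sharp solution of (P). Then for every $\epsilon>0$ there is a finite set $I\subset R_\epsilon$ such that*

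$$\inf_{d\in L,\ \|d\|=1}\ \max_{i\in I}\langle a_i,d\rangle>0.\tag{4.3}$$

PROOF: Suppose that this fails for some $\epsilon$, and exhaust $R_\epsilon$ by increasing finite sets $I_n$. There are unit vectors $d_n\in L$ with $\langle a_i,d_n\rangle\le1/n$ for $i\in I_n$. We may assume that $d_n$ converges weakly to some $d\in L$. Then $\langle a_i,d\rangle\le0$ for all $i\in R_\epsilon$, so $\sigma(d)\le0$. Proposition 2.1(b) gives $d=0$.

Fix $\beta>H\liminf_{t\downarrow0}\omega(t)/t^{p-1}$. By Proposition 2.1(c) we can choose $c,r>0$ such that $B_r\subset U$, $\beta r^{p-1}\le c/2$ and $\varphi\ge c\|\cdot\|$ on $D=L\cap B_r$. Apply Lemma 4.2 with $\theta=\beta\|\cdot\|^p$ and $\delta=cr/4$. On $D$ we have $\varphi-\theta\ge\frac c2\|\cdot\|$, with equality at $0$. Hence (4.1) gives $\|z\|\le r/2$.

Since $L$ is a convex cone, $z+td_n\in D$ for $0<t\le r/2$. In the spaces considered, weak convergence of $d_n$ to $0$ implies

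$$\|z+td_n\|^p\to\|z\|^p+t^p.$$

Thus (4.2) gives $\beta t^p\le Ht\omega(t)$ for all small $t$. This contradicts the choice of $\beta$. ∎

REMARK: If $R_\epsilon=R_0$ for some $\epsilon>0$, then (4.3) and Proposition 2.1 show that $0$ is already a sharp solution of the problem formed with finitely many of the active $f_i$.

**COROLLARY 4.4.** *Let $X$ be separable and $p$-smoothable, and let it contain an isomorphic copy of $\ell_p$. Then $X$ has property $S(\omega)$ if and only if $\omega(t)/t^{p-1}\to\infty$ as $t\downarrow0$. This applies to $\ell_p$, and to $L_s[0,1]$ with $1<s<\infty$ and $p=\min(s,2)$.*

PROOF: Sufficiency is Theorem 4.1. If $X$ has $S(\omega)$, then so does $\ell_p$. Since (4.3) is impossible for $L=\ell_p$, necessity follows from Theorem 4.3. ∎

We next use a theorem going back to Fabian, Whitfield and Zizler [6] (see [4, Section V.3] and [9, Chapter 5]). Suppose that $X$ contains no copy of $c_0$ and carries a *bump*, that is, a nonzero real function with bounded support. If the bump has a locally uniformly continuous derivative, then $X$ is superreflexive. If it has a locally $(p-1)$-Hölder derivative, then $X$ is $p$-smoothable.

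**THEOREM 4.5.** *Let $X$ contain no copy of $c_0$. Then $X$ has property $S(\omega)$ for some modulus $\omega$ if and only if it is separable and superreflexive. If $X$ has property $S(t^{p-1})$, then it is $p$-smoothable.*

PROOF: A superreflexive space is $p$-smoothable for some $p>1$ [15], so sufficiency follows from Theorem 4.1.

Conversely, let $(f_i)$ be $\omega$-admissible with $\varphi\ge c\|\cdot\|$ on $B_r\subset U$. By Theorem 3.1, $X$ is separable. Put $\gamma=cr/2$. Choose smooth functions $\tau_i:\mathbb R\to[0,1]$ with $\tau_i(s)=1$ for $s\le\gamma(1-\frac1i)$ and $\tau_i(s)=0$ for $s\ge\gamma(1-\frac1{2i})$. Define

$$b(x)=\prod_{i\ge1}\tau_i(f_i(x))\qquad(\|x\|<r).$$

If $\varphi(x)<\gamma$, all but finitely many factors equal $1$ on a neighbourhood of $x$. If $\varphi(x)\ge\gamma$, then (A1) gives $j$ with $f_j(x)\ge\gamma$, and the $j$-th factor vanishes near $x$. Moreover $b(0)=1$, and $b(x)=0$ for $\|x\|\ge r/2$.

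Extended by zero, $b$ is therefore a bump whose derivative has locally a modulus $O(\omega(t)+t)$. The quoted theorem gives both remaining assertions. ∎

## 5. Lipschitz derivatives

By Theorem 4.3, a space with property $S(t)$ contains no copy of $\ell_2$. We show that for a large class of 2-smoothable spaces this is the only obstruction.

Let $Z$ be 2-smoothable, with an unconditional decomposition into finite-dimensional subspaces $Z_k$. Write $z=\sum z_k$, $P_nz=\sum_{k\le n}z_k$ and $Q_nz=z-P_nz$. The square $g$ of a norm of power type 2 satisfies, for some $\kappa\ge2$,

$$g(z+v)+g(z-v)-2g(z)\le\kappa g(v).\tag{5.1}$$

Averaging over all changes of sign of the components preserves (5.1) and gives the square of an equivalent norm. We may thus assume that $g$ is invariant under these changes of sign. Then $g(P_nz)\le g(z)$, and (5.1) gives

$$g\Big(\sum w_j\Big)\le\frac\kappa2\sum g(w_j)\quad\text{for disjointly supported } w_j.\tag{5.2}$$

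Let $W$ be the set of quadratic forms $q$ on $Z$ such that $0\le q\le2\kappa g$ and the subspaces $Z_k$ are mutually $q$-orthogonal. It is compact under pointwise convergence. The following lemma is related to Maurey's extension theorem for spaces of type 2 [13].

**LEMMA 5.1.** *The formula $\|z\|^2=\max_{q\in W}q(z)$ defines a norm on $Z$, and $g\le\|\cdot\|^2\le2\kappa g$.*

PROOF: A supremum of seminorms is a seminorm, and the upper bound is clear. By density, it suffices to find $q\in W$ with $q(z)\ge g(z)$ for a given nonzero $z\in P_nZ$.

Convolve $g$ on the finite-dimensional space $P_nZ$ with a symmetric mollifier of small support. This gives a smooth convex function $\tilde g\ge g$ with

$$0\le\tilde g''(x)(v,v)\le\kappa g(v),\qquad \tilde g(0)\le\Big(\frac2\pi-\frac12\Big)g(z).$$

Let $\xi=\sum_{k\le n}\gamma_kz_k$, where the $\gamma_k$ are independent standard Gaussian variables, and put $b=\mathbb E\,\tilde g''(\xi)$. Gaussian integration by parts and convexity give

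$$\sum_{k\le n}b(z_k,z_k)=\mathbb E\langle\tilde g'(\xi),\xi\rangle\ge\mathbb E\,g(\xi)-\tilde g(0).$$

By sign invariance and Jensen's inequality, $\mathbb E\,g(\xi)=\mathbb E\,g(\sum|\gamma_k|z_k)\ge\frac2\pi g(z)$. Hence the form $q(v)=2\sum_{k\le n}b(v_k,v_k)$ satisfies $q(z)\ge g(z)$.

Finally, $q(v)$ is twice the average of $b(v',v')$ over all $v'=\sum_{k\le n}\pm v_k$. Therefore $q(v)\le2\kappa g(P_nv)\le2\kappa g(v)$, and $q\in W$. ∎

**THEOREM 5.2.** *Let $X$ be a closed subspace of a 2-smoothable space with an unconditional finite-dimensional decomposition. Then $X$ has property $S(t)$ if and only if it contains no isomorphic copy of $\ell_2$.*

PROOF: Necessity was noted above. Assume that $X\subset Z$ contains no copy of $\ell_2$, and use the norm of Lemma 5.1. For $q\in W$ we have $q(z)=q(P_nz)+q(Q_nz)$. In particular $\|P_n\|\le1$.

We claim that for each $q\in W$ the unit ball of $X$ is totally bounded in the seminorm $q^{1/2}$. Otherwise it contains a sequence that is separated in this seminorm. By reflexivity we may pass to a weakly convergent subsequence. Taking differences gives a weakly null sequence $v_j\in X$ with $q(v_j)\ge\delta>0$. After passing to a further subsequence, there are disjointly supported $w_j\in Z$ with $q(w_j)\ge\delta/2$ and with $\sum\|v_j-w_j\|$ as small as we wish. By (5.2),

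$$\frac\delta2\sum\lambda_j^2\le q\Big(\sum\lambda_jw_j\Big)\le\Big\|\sum\lambda_jw_j\Big\|^2\le\kappa^2\sup_jg(w_j)\sum\lambda_j^2 .$$

So $(w_j)$, and with it $(v_j)$, is equivalent to the unit vector basis of $\ell_2$. This contradiction proves the claim.

We now construct the functionals. Let $G_1\subset G_2\subset\cdots$ be finite-dimensional subspaces of $X$ with dense union. Choose $n_m$ such that $\|Q_{n_m}y\|\le\|y\|/m$ for $y\in G_m$. Since $P_{n_m}$ is a contraction of finite rank, there is a finite set $A_m\subset B_{X^*}$ with

$$\max_{a\in A_m}\langle a,x\rangle\ge\|P_{n_m}x\|-m^{-2}\|x\|\qquad(x\in X).\tag{5.3}$$

For $m\ge1$ and $a\in A_m$ put

$$g_m(x)=\min_{y\in G_m}g(x-y),\qquad f_{m,a}(x)=\langle a,x\rangle+g_m(x)+\frac{g(x)}m .$$

Each $g_m$ is continuous and convex. Using the minimizer for $x$ also at $x\pm v$, we get from (5.1)

$$g_m(x+v)+g_m(x-v)-2g_m(x)\le\kappa\|v\|^2.$$

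A continuous convex function with this property has a Lipschitz derivative, with constant depending only on $\kappa$ [4, Section V.3]. The same applies to $g$, and $g_m'(0)=g'(0)=0$. Thus the countable family $(f_{m,a})$ satisfies (A2) and (2.1) on the open unit ball, with $\omega(t)=t$. All its members vanish at $0$.

It remains to prove attainment and sharpness. Fix $x\ne0$, and put $\Phi_m=\max_{a\in A_m}f_{m,a}(x)$ and $d_m=\operatorname{dist}(x,G_m)$. Since $d_m\to0$,

$$\limsup_m\Phi_m\le\|x\|.\tag{5.4}$$

Choose $q\in W$ with $q(x)=\|x\|^2$. By the claim, there are $\eta_m\to0$ such that every point of the unit ball of $X$ is within $q^{1/2}$-distance $\eta_m$ of the unit ball of $G_m$. Take a nearest point $y_0\in G_m$ to $x$, and apply this approximation, after scaling, to $x-y_0$. We obtain $y\in G_m$ with

$$q(x-y)\le\eta_m^2d_m^2,\qquad\|y\|\le\|x\|+2d_m\le3\|x\|.$$

With $n=n_m$ it follows that

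$$\|x\|^2-\|P_nx\|^2\le q(Q_nx)\le2q(x-y)+2\|Q_ny\|^2\le2\eta_m^2d_m^2+18m^{-2}\|x\|^2 .$$

The left-hand side is at least $\|x\|(\|x\|-\|P_nx\|)$. Using (5.3) and $g_m(x)\ge d_m^2/(2\kappa)$, we conclude that

$$\Phi_m-\|x\|\ge\Big(\frac1{2\kappa}-\frac{2\eta_m^2}{\|x\|}\Big)d_m^2+\frac{g(x)}m-\frac{19\|x\|}{m^2}.$$

The right-hand side is positive for large $m$. In view of (5.4), $\sup_m\Phi_m$ is attained and exceeds $\|x\|$. So (A1) holds and $0$ is a sharp solution. ∎

Theorems 4.3, 4.5 and 5.2 together give the following criterion.

**COROLLARY 5.3.** *Let $X$ have an unconditional finite-dimensional decomposition and contain no copy of $c_0$. Then $X$ has property $S(t)$ if and only if it is 2-smoothable and contains no copy of $\ell_2$.*

For $2<s<\infty$, the space $\ell_s$ therefore has property $S(t)$, while $L_s[0,1]$ does not. The next result shows that the criterion is special to the exponent 2.

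**THEOREM 5.4.** *Let $1<p<2$. The Lorentz space $X=L_{p,2}[0,1]$ has an unconditional basis, is $p$-smoothable and contains no copy of $\ell_p$, but it does not have property $S(t^{p-1})$.*

PROOF: The first three assertions are known. The Haar basis is unconditional [10, Section 2.c]. The lattice $X$ has an upper $p$-estimate and finite cotype [2], so it is $p$-smoothable [10, Section 1.f]. It contains no copy of $\ell_p$ by [1].

We may normalize the norm so that $\|x\|_{L_1}\le\|x\|$. There is a constant $\lambda$ such that $\|x\|\le\lambda|A|^{1/p}$ whenever $|x|$ is the indicator function of a set $A$ of measure $|A|$.

Suppose that $(f_i)$ is $t^{p-1}$-admissible and $\varphi\ge c\|\cdot\|$ on $U$. Choose $r>0$ with $B_{\lambda r}\subset U$ and $H\lambda^pr^{p-1}<c/2$. The set $D$ of functions with values in $\{0,r,-r\}$ is closed and lies in $U$. Apply Lemma 4.2 with $\theta=\frac c2\|\cdot\|_{L_1}$ and $\delta=cr/4$. On $D$ we have $\varphi-\theta\ge\theta$, with equality at $0$. So (4.1) gives $\|z\|_{L_1}\le r/2$, and $z$ vanishes on a set of measure at least $\frac12$.

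Let $A$ be a subset of that set with small positive measure. Let $v_n$ be $r$ times a Rademacher sequence on $A$, extended by zero. Then $z+v_n\in D$, $v_n\to0$ weakly and $\|v_n\|\le\lambda r|A|^{1/p}$. Now (4.2) gives

$$\frac c2\,r|A|\le H\lambda^pr^p|A|,$$

contrary to the choice of $r$. ∎

REMARK: We have not decided whether the unconditional decomposition can be dropped from Theorem 5.2, that is, whether every separable 2-smoothable space without a copy of $\ell_2$ has property $S(t)$.
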